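\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Large Solutions with Oscillating Weights]
{Uniqueness, Multiplicity, and a Logarithmic Threshold for Large Solutions of
Elliptic Equations with Gradient-Dependent Terms and Oscillating Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much the weight $b$ may oscillate before the equation
\[
-\Delta u+b(x)\,h(|\nabla u|)+a(x)\,u=f(x)
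\]
has more than one large solution in a bounded smooth domain of
$\mathbb R^N$, $N\ge2$. Here $h$ is convex and comparable to $s^q$ with
$1<q\le2$, $f\ge0$ is bounded, and $0<a\le Cd^\alpha$ with $\alpha>-2$, where
$d$ is the distance to the boundary. The weight satisfies
\[
c\,d^\beta|\log d|^{-\sigma}\le b\le C\,d^\beta,
\qquad \beta\ge0,\qquad \gamma=\frac{\beta-q+2}{q-1}>0 .
\]
We prove three results. First, the large solution is unique if $\sigma\le q$.
Second, if $(N-1)q+(N-2)\beta<N$, it is unique for all $\sigma\le2$. Third, if
$\gamma>1$ and $\sigma>2$, some smooth weight in this class admits a continuum
of large solutions. Thus, for $\gamma>1$, the threshold is exactly $\sigma=2$
in the plane for every $q\in(1,2]$, and in every dimension $N\ge2$ for $q=2$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Historical Background and State of the Art}

A solution of an elliptic equation is called \emph{large} if it tends to
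$+\infty$ at the boundary. For $\Delta u=g(u)$ the existence theory is due to
Keller \cite{Ke} and Osserman \cite{Os}. Lasry and Lions \cite{LL} treated
$-\Delta u+|\nabla u|^q+\lambda u=f$ with $1<q\le2$ and $\lambda>0$. For
bounded $f$ they found exactly one large solution, which is the value function
of a stochastic control problem with a state constraint. Their uniqueness
proof starts from the exact blow-up rate. Precise boundary asymptotics are
also central to later work on gradient terms; see Bandle and Giarrusso
\cite{BG}, Porretta and V\'eron \cite{PV}, Zhang \cite{Zh} for a weight on the
term of order zero, and Birindelli, Galise and Ishii \cite{BGI} for degenerate
operators.

Without gradient terms, other routes to uniqueness are known. Marcus and
V\'eron \cite{MV} and Dong, Kim and Safonov \cite{DKS} use upper and lower
bounds of the same order. Costin, Dupaigne and Goubet \cite{CDG} and Kim
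\cite{Ki} use gradient bounds.

Recently Covei \cite{Co} put a weight on the gradient term and studied
\begin{equation}\label{E}
\begin{cases}
\mathcal Lu:=-\Delta u+b(x)\,h(|\nabla u|)+a(x)\,u-f(x)=0&\text{in }\Omega,\\
u(x)\to+\infty&\text{as }x\to\partial\Omega .
\end{cases}
\end{equation}
In the associated control problem, a drift $\xi$ costs about
$b^{-1/(q-1)}|\xi|^{q/(q-1)}$, so control is expensive where $b$ is small. A
distinctive feature of \cite{Co} is that $b/d^\beta$ need not converge at the
boundary. It may oscillate between two positive constants, and uniqueness is
asserted in that generality. This suggests a question: \emph{how large may the
oscillation of $b/d^\beta$ be before uniqueness is lost?}

\subsection{Limitations of Existing Results}

\textbf{Limitation 1: Exact rates.} The uniqueness argument in \cite{Co} uses
that the quotient of two large solutions tends to $1$. The barriers there give
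this only when the upper and lower asymptotic constants agree.

\textbf{Limitation 2: Bounded oscillation.} The convexity device of \cite{MV}
needs the quotient to be bounded. If $b/d^\beta$ has no positive lower bound,
the upper and lower barriers have different orders and do not bound the
quotient.

\textbf{Limitation 3: No obstruction.} We know of no example showing that a
restriction on the oscillation of $b$ in \eqref{E} is necessary.

\subsection{Main Contributions}

We let $b/d^\beta$ range between $c|\log d|^{-\sigma}$ and $C$, with no
quantitative hypothesis on its derivatives. We work under the assumptions of
Section~\ref{sec:frame}. In particular $\gamma=(\beta-q+2)/(q-1)>0$, which is
the gradient-dominant regime of \cite{Co}.

\begin{enumerate}[label=(\arabic*)]
\item \textbf{Uniqueness} (Theorem~\ref{thm:1}). It holds for $\sigma\le q$,
and for $\sigma\le2$ if $(N-1)q+(N-2)\beta<N$.
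\item \textbf{Multiplicity} (Theorem~\ref{thm:2}). If $\gamma>1$ and
$\sigma>2$, some smooth positive weight admits a continuum of large solutions.
\item \textbf{The threshold} (Corollary~\ref{cor}). If $\gamma>1$, these
results match when $N=2$, when $q=2$, and when $(N-1)q+(N-2)\beta<N$.
\end{enumerate}

\subsection{Methodology}

\begin{description}
\item[Phase 1: A Growth Estimate.] Let $u$ be the minimal large solution and
$U$ any other. If $\theta U\le u+M$, with a margin, up to some distance from
the boundary, then the same holds with a larger $\theta$ farther inside. The
gains form a divergent series, so $U\le C(u+1)$.
\item[Phase 2: Two Gradient Bounds.] The size of the gain rests on an
integral gradient bound when $\sigma\le q$. To reach $\sigma=2$ we prove a
pointwise bound, using Caffarelli's suprema over balls of variable radius
\cite{Ca}.
\item[Phase 3: An Expensive Wedge.] For multiplicity we make $b$ small in a
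wedge of opening close to $\pi/\gamma$, where harmonic functions can grow
roughly like $d^{-\gamma}$.
\end{description}

The following heuristic, which the proofs do not use, explains why $q$ drops
out of the threshold. Suppose a solution has size $kd^{-\gamma}$ in the wedge.
At the $j$th dyadic scale it differs from a harmonic function by a relative
error $k^{q-1}j^{-\sigma}$ inside the wedge, and by $k^{1-q}$ at its sides.
The product of the errors is $j^{-\sigma}$, so $k=k_j$ can make both summable
exactly when $\sigma>2$.

\subsection{Structure of the Paper}

Section~\ref{sec:frame} states the assumptions and results.
Section~\ref{sec:prelim} constructs the barriers and the minimal solution.
Sections~\ref{sec:uniq} and~\ref{sec:mult} prove the two theorems, and
Section~\ref{sec:concl} lists the cases left open.

\section{Mathematical Framework and Assumptions}\label{sec:frame}

\begin{assumption}[Domain]\label{A1}
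$\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded domain with smooth boundary.
\end{assumption}

We fix $d\in C^\infty(\overline\Omega)$ that equals
$\operatorname{dist}(\cdot,\partial\Omega)$ near $\partial\Omega$ and
satisfies $0<d\le1/e$ in $\Omega$. We write $\Omega_\delta=\{d>\delta\}$ and
$\ell(t)=\log(1/t)$.

\begin{assumption}[Hamiltonian]
The function $h$ is convex on $[0,\infty)$, and $l_1s^q\le h(s)\le l_2s^q$ for
all $s\ge0$, where $l_1,l_2>0$ and $1<q\le2$.
\end{assumption}

\begin{assumption}[Lower-order terms]
The functions $a,f$ belong to $C^1(\Omega)$, $f$ is nonnegative and bounded,
and $0<a\le a_2d^\alpha$ for some $a_2>0$ and $\alpha>-2$.
\end{assumption}

\begin{assumption}[Exponents]\label{A4}
$\beta\ge0$ and $\gamma:=(\beta-q+2)/(q-1)>0$.
\end{assumption}

For $\sigma\ge0$, let $\mathcal W_\sigma$ be the set of $b\in C^1(\Omega)$
such that, for some $b_1,b_2>0$,
\begin{equation}\label{W}
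b_1\,d^\beta\,\ell(d)^{-\sigma}\le b\le b_2\,d^\beta\qquad\text{in }\Omega .
\end{equation}
These classes increase with $\sigma$. Unlike \cite{Co}, we assume no convexity
or concavity of $\Omega$, $a$, $b$ or $f$. Solutions are always classical.

\subsection{Statement of Main Results}

\begin{theorem}[Uniqueness]\label{thm:1}
Let Assumptions~\ref{A1}--\ref{A4} hold and let $b\in\mathcal W_\sigma$.
Problem \eqref{E} has exactly one solution in each of the following cases:
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $\sigma\le q$;
\item $\sigma\le2$ and
\begin{equation}\label{SW}
(N-1)q+(N-2)\beta<N .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{theorem}[Multiplicity]\label{thm:2}
Let Assumptions~\ref{A1}--\ref{A4} hold, with $\gamma>1$, and let $\sigma>2$.
There is $b\in C^\infty(\Omega)$ with
$d^\beta\ell(d)^{-\sigma}\le b\le d^\beta$ for which \eqref{E} has a continuum
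of solutions. Two of them, $u\le U$, satisfy
$\limsup_{x\to\partial\Omega}U/u=\infty$.
\end{theorem}

For $N=2$, condition \eqref{SW} reads $q<2$, and case (a) covers $q=2$. The
two theorems therefore give the following.

\begin{corollary}[Sharp Threshold]\label{cor}
Let Assumptions~\ref{A1}--\ref{A4} hold, with $\gamma>1$. Suppose that $N=2$,
or $q=2$, or \eqref{SW} holds. Then \eqref{E} has a unique solution for every
$b\in\mathcal W_\sigma$ if and only if $\sigma\le2$.
\end{corollary}

\begin{remark}[Range of the parameters]
The condition $\gamma>1$ means $\beta>2q-3$. It is automatic if $q<3/2$, and it
holds for the values $q=1.6$, $\beta=0.5$ of the planar experiments in
\cite{Co}. For $\beta=0$, condition \eqref{SW} says $2-q>(N-2)/(N-1)$. Up to
the endpoint, this is the range in which Stein and Weiss \cite{SW} show that
$|\nabla w|^{2-q}$ is subharmonic for every harmonic $w$. Their result
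motivates our proof of case (b), but is not used in it.
\end{remark}

\section{Geometric Preliminaries and Barrier Construction}\label{sec:prelim}

The letters $c,C$ denote positive constants that may change from line to line.
Put $\rho=d^{-\gamma}$ and $p=q/(q-1)$. Since $\beta-q(\gamma+1)=-\gamma-2$,
near $\partial\Omega$ we have
\begin{equation}\label{rho}
\Delta\rho\asymp d^\beta|\nabla\rho|^q\asymp d^{-\gamma-2}.
\end{equation}

We use three standard facts. First, since $a>0$, a subsolution minus a
supersolution has no positive interior maximum. Second, for small $\delta$ the
Dirichlet problem for $\mathcal L$ in $\Omega_\delta$ is solvable for boundary
data with H\"older continuous second derivatives \cite{AC}. Indeed, constants
serve as sub- and supersolutions, and the growth in the gradient is at most
quadratic. Third, locally bounded families of solutions are precompact in
$C^2_{\rm loc}$ \cite{LU}.

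\subsection{Barriers and the Minimal Solution}

\begin{lemma}[Barriers]\label{lem:bar}
Let $b\in\mathcal W_\sigma$ for some $\sigma\ge0$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Every solution of $\mathcal Lw=0$ in $\Omega$ satisfies
$w\le C\rho\,\ell(d)^{\sigma/(q-1)}$. Solutions in $\Omega_\delta$ are locally
bounded above, uniformly as $\delta\to0$.
\item There is a smooth subsolution $\underline V$ with
$c\rho-C\le\underline V\le\rho$ that lies below every large supersolution.
\item The solutions $u_\delta$ in $\Omega_\delta$ with boundary values
$\underline V$ increase, as $\delta\downarrow0$, to a large solution $u\ge0$.
It lies below every large supersolution.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: Upper barrier.}
Let $\Phi(t)=t^{-\gamma}\ell(t)^{\sigma/(q-1)}$ and $t=d-\delta$. In
$\Omega_\delta$ we have $b\ge b_1t^\beta\ell(t)^{-\sigma}$. Hence, in a fixed
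collar of $\partial\Omega$,
\[
|\Delta\Phi(t)|\le C\Phi(t)/t^2,\qquad b\,|\nabla\Phi(t)|^q\ge c\,\Phi(t)/t^2 .
\]
So $A\Phi(d-\delta)+A'$ is a supersolution in $\Omega_\delta$ for all small
$\delta$, if $A$ and then $A'$ are large. Outside the collar this uses
$a\ge c$. The barrier is infinite on $\partial\Omega_\delta$, and (i) follows.

\textbf{Step 2: Lower barrier.}
Fix $0<\eps<\min\{1,\alpha+2\}$. For small $\delta\ge0$ put
\[
V_\delta=(d+\delta)^{-\gamma}(1-d^\eps),\qquad
E=(d+\delta)^{-\gamma-2}+(d+\delta)^{-\gamma}d^{\eps-2}.
\]
In a thin collar, differentiation gives
\[
\Delta V_\delta\ge cE,\qquad d^\beta|\nabla V_\delta|^q\le CE,\qquad
aV_\delta\le Cd^{\alpha+2-\eps}E .
\]
Thus $c'V_\delta-A'$ is a subsolution in $\Omega$ for $c'$ small and $A'$
large, both independent of $\delta$. For $\delta>0$ it is bounded, so it lies
below every large supersolution. Letting $\delta\to0$ gives (ii) with
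$\underline V=c'V_0-A'$.

\textbf{Step 3: The minimal solution.}
By comparison, $u_\delta\ge\underline V$, the family increases as $\delta$
decreases, and it lies below every large supersolution. By (i) it converges to
a solution $u\ge\underline V$. Since $0$ is a subsolution, $u\ge0$.
\end{proof}

\subsection{Balls of Variable Radius}

The next lemma is a pointwise form of a lemma of Caffarelli \cite{Ca}. We
include the proof because we need the explicit dimensional constant.

\begin{lemma}[Variable radius]\label{lem:caf}
Let $\phi>0$ and $\Psi$ be $C^2$ near $x_0$, and let $v$ be $C^2$ and
subharmonic near $\overline B_{\phi(x_0)}(x_0)$. Suppose that $v\le\Psi(x)$ on
$\overline B_{\phi(x)}(x)$ for all $x$ near $x_0$. Suppose also that at
$y_0=x_0+\phi(x_0)e$, where $|e|=1$, we have $v(y_0)=\Psi(x_0)$ and
$\nabla v(y_0)=ge$ with $g\ge0$. Then, at $x_0$,
\[
\nabla\Psi=g\,(e+\nabla\phi),\qquad
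\Delta\Psi\ge g\phi\,\bigl(\Delta\log\phi-(N-2)|\nabla\log\phi|^2\bigr).
\]
\end{lemma}

\begin{proof}
Let $P=\nabla\phi(x_0)$ and $\lambda=|e+P|$. Choose a rotation $R$ of a plane
containing $e$ and $P$, extended by the identity, with $\lambda R^Te=e+P$. The
matrix $A=\lambda R-I-eP^T$ satisfies $A^Te=0$. In the Hilbert--Schmidt norm,
\[
|A|^2=|\lambda R-I|^2-|P|^2=2|P|^2+(N-2)(\lambda-1)^2-|P|^2\le(N-1)|P|^2 .
\]
Define
\[
y(x)=x+\phi(x)\,\frac{e+A(x-x_0)/\phi(x_0)}{|e+A(x-x_0)/\phi(x_0)|}.
\]
At $x_0$ we have $y=y_0$, $Dy=\lambda R$ and
$e\cdot\Delta y=\Delta\phi-|A|^2/\phi$. The function $\Psi-v\circ y$ has a
local minimum at $x_0$. Therefore $\nabla\Psi=g\lambda R^Te$ and
\[
\Delta\Psi\ge\lambda^2\Delta v(y_0)+g\,e\cdot\Delta y
\ge g\bigl(\Delta\phi-(N-1)|P|^2/\phi\bigr),
\]
which is the assertion.
\end{proof}

\section{Uniqueness}\label{sec:uniq}

Since the classes $\mathcal W_\sigma$ increase, we assume $\sigma=q$ in case
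(a) and $\sigma=2$ in case (b). Let $u$ be the minimal solution and let
$U\ge u$ be any solution of \eqref{E}. For a parameter $\theta\in(0,1]$ set
\[
v=\eps(u+\rho),\qquad z=z_\theta=u+M-\theta U-2\eps\rho .
\]
For small $\delta>0$ set
\begin{equation}\label{kappa}
\Lambda=\ell(\delta),\qquad \theta_*(\delta)=c_*\Lambda^{-\sigma/(q-1)},\qquad
\kappa=\bigl(\theta_*(\delta)/\theta\bigr)^{q-1}.
\end{equation}
The numbers $\eps,M,c_*$ are fixed in the next lemma. Constants may depend on
$u$ and $U$, but never on $\theta$ or $\delta$.

\subsection{Differential Inequalities and the Growth Estimate}

\begin{lemma}[Differential inequalities]\label{lem:ineq}
There are positive numbers $\eps,\theta_0,d_0,M,c_*$, with $d_0$ as small as
we wish, such that the following holds for small $\delta$ and
$\theta_*(\delta)\le\theta\le\theta_0$. We have $z\ge v+1$ on $\{d\ge d_0\}$
and $z_{\theta_*(\delta)}\ge0$ on $\{d\ge\delta^2\}$. In $\{d<2d_0\}$,
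\begin{gather}
0\le\Delta v\le Cd^\beta|\nabla v|^q+Cd^{-\gamma-2},\label{IA}\\
-\Delta z\ge\Delta v-Cd^\beta|\nabla z|^q+cd^{-\gamma-2}.\label{IB}
\end{gather}
In $\{\delta^2\le d<2d_0\}$,
\begin{equation}\label{IC}
-\Delta z\ge\Delta v+c\kappa d^\beta|\nabla v|^q+cd^{-\gamma-2}
\qquad\text{wherever }|\nabla z|\le|\nabla v| .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:bar}(i) and $\alpha>-2$, the terms $au$, $aU$ and $f$ are
$o(d^{-\gamma-2})$. Together with \eqref{rho}, this gives \eqref{IA} and
\[
-\Delta z-\Delta v=\theta b\,h(|\nabla U|)-(1+\eps)b\,h(|\nabla u|)
+\eps\Delta\rho+o(d^{-\gamma-2}).
\]
Put $P=\theta\nabla U$, so that $\nabla u=\nabla z+P+2\eps\nabla\rho$. With
constants independent of $\eps\le1/2$,
\[
-\Delta z-\Delta v\ge(l_1\theta^{1-q}-C)\,b|P|^q-Cb|\nabla z|^q
+\bigl(c\eps-C\eps^q-o(1)\bigr)d^{-\gamma-2}.
\]
Choosing $\eps$, $\theta_0$ and then $d_0$ small gives \eqref{IB}.

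If $|\nabla z|\le|\nabla v|$, then $|\nabla v|\le2\eps|P|+4\eps|\nabla\rho|$,
and so $b|\nabla z|^q\le C\eps^q(b|P|^q+d^{-\gamma-2})$. The same choices
absorb this term and leave
\[
-\Delta z-\Delta v\ge\tfrac12l_1\theta^{1-q}b|P|^q+cd^{-\gamma-2}.
\]
For $d\ge\delta^2$, \eqref{W} gives $\theta^{1-q}b\ge c\kappa d^\beta$. Also
$\kappa\le1$ and $d^\beta|\nabla v|^q\le C(d^\beta|P|^q+d^{-\gamma-2})$. This
proves \eqref{IC}.

Finally, for $\eps$ small and $M$ large, Lemma~\ref{lem:bar} gives
$u+M-2\eps\rho\ge c\rho$ in $\Omega$, and $z\ge v+1$ on the compact set
$\{d\ge d_0\}$. On $\{d\ge\delta^2\}$ we have $\theta_*(\delta)U\le Cc_*\rho$,
so it remains to take $c_*$ small.
\end{proof}

\begin{proposition}[Growth estimate]\label{prop}
There are $K,c>0$ with the following property. Let $\delta$ be small and
$\theta_*(\delta)\le\theta\le\theta_0$. If $z_\theta\ge0$ on
$\{d\ge\delta\Lambda^{-K}\}$, then
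\[
z_\theta\ge c\,\kappa^{1/\sigma}v\qquad\text{on }\{d\ge\delta\}.
\]
\end{proposition}

The two cases share the following preparation. Put
\[
\delta'=2\delta\Lambda^{-K},\qquad D=\{\delta'<d<d_0\},\qquad
T=\max_{\{d\ge\delta\}}v\le C\delta^{-\gamma}\Lambda^{\sigma/(q-1)}.
\]
We take $\delta$ small, depending on $K$, so that $\delta'\ge4\delta^2$. The
constants below do not depend on $K$. By Lemma~\ref{lem:ineq}, only points of
$D$ need to be considered.

We first show that
\begin{equation}\label{low}
z\ge c\rho\qquad\text{on }\overline D .
\end{equation}
For $x\in\overline D$, subtract $t\rho(x)\bigl(1-4|y-x|^2/d(x)^2\bigr)$ from
$z(y)$ in the ball $B_{d(x)/2}(x)$, where $z\ge0$. A negative minimum would be
interior, with $|\nabla z|\le Ctd^{-\gamma-1}$ and
$-\Delta z\le Ctd^{-\gamma-2}$. For a small fixed $t$ this contradicts
\eqref{IB}, and \eqref{low} follows. Consequently, for $K$ large and $\delta$
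small,
\begin{equation}\label{far}
T/z\le C\Lambda^{\sigma/(q-1)-K\gamma}\le\tfrac12
\qquad\text{on }\{d=\delta'\}.
\end{equation}

\subsection{The Integral Gradient Bound}

\begin{proof}[Proof of Proposition~\ref{prop} in case \textnormal{(a)}]
\

\textbf{Step 1: A linear operator.}
Let $W=\kappa^{1/q}v$. We use \eqref{IC} where $|\nabla z|\le|\nabla v|$ and
\eqref{IB} elsewhere. For a large constant $C_1$ this gives
\[
-\Delta z+C_1d^\beta|\nabla z|^q\ge cd^\beta|\nabla W|^q+cd^{-\gamma-2}
\qquad\text{in }D .
\]
The field $\xi=2C_1d^\beta|\nabla z|^{q-2}\nabla z$ is H\"older continuous on
$\overline D$. Put $L=-\Delta+\xi\cdot\nabla$ and $X=d|\xi|$. Since
$d^{-\gamma-2}X^p$ is a constant multiple of $d^\beta|\nabla z|^q$,
\begin{equation}\label{Lz}
Lz\ge cd^\beta|\nabla W|^q+cd^{-\gamma-2}(1+X^p).
\end{equation}

Fix $x_0\in D$ with $d(x_0)\ge\delta$. Let $\mathsf G$ and $\mathsf H$ be the
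Green measure and the harmonic measure of $L$ in $D$ at $x_0$. They are
nonnegative, and
\begin{equation}\label{rep}
w(x_0)=\int_DLw\dd\mathsf G+\int_{\partial D}w\dd\mathsf H
\qquad\text{for }w\in C^2(\overline D).
\end{equation}
Let $\mu=d^{-\gamma-2}\mathsf G$. By \eqref{Lz},
\begin{equation}\label{cost}
\int d^\beta|\nabla W|^q\dd\mathsf G+\int(1+X^p)\dd\mu
+\int z\dd\mathsf H\le Cz(x_0).
\end{equation}

\textbf{Step 2: An $L$-harmonic cutoff.}
Let $L\psi=0$ in $D$, with $\psi=0$ on $\{d=\delta'\}$ and $\psi=1$ on
$\{d=d_0\}$. Put $Y=d|\nabla\psi|$. We claim that
\begin{equation}\label{Lp}
\int Y^p\dd\mu\le C\int(1+X^p)\dd\mu .
\end{equation}
We truncate the drift at each height, as in the proof of the Marcinkiewicz
interpolation theorem. For $\lambda\ge1$ let
$\xi_\lambda=\xi\min\{1,\lambda/X\}$, and solve
\[
-\Delta\psi_\lambda+\xi_\lambda\cdot\nabla\psi_\lambda
+\lambda^2d^{-2}(\psi_\lambda-\psi)=0\ \text{ in }D,\qquad
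\psi_\lambda=\psi\ \text{ on }\partial D .
\]
Then $0\le\psi_\lambda\le1$. On balls of radius $d/(4\lambda)$, rescaled to
unit size, the coefficients are bounded, the boundary is uniformly smooth, and
the boundary data are locally constant. The interior and boundary estimates
\cite[Theorems~9.11 and~9.13]{GT} give $d|\nabla\psi_\lambda|\le C_2\lambda$.

The difference $E=\psi_\lambda-\psi$ satisfies $|E|\le1$ and
$LE=(\xi-\xi_\lambda)\cdot\nabla\psi_\lambda-\lambda^2d^{-2}E$. Moreover,
\[
L(\rho E^2)=2\rho E\,LE-2\rho|\nabla E|^2-4E\,\nabla\rho\cdot\nabla E+E^2L\rho,
\]
and $|L\rho|\le C(1+X)d^{-\gamma-2}$. Hence, for $\lambda$ above a fixed
$\lambda_0$,
\begin{align*}
d^{\gamma+2}L(\rho E^2)
&\le C\lambda X\mathbf 1_{\{X>\lambda\}}-2\lambda^2E^2-d^2|\nabla E|^2+C(1+X)E^2\\
&\le C\lambda X\mathbf 1_{\{X>\lambda\}}-d^2|\nabla E|^2 .
\end{align*}
By \eqref{rep}, the $\mu$-integral of the left side is
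$(\rho E^2)(x_0)\ge0$. Where $Y>(C_2+1)\lambda$ we have $d|\nabla E|>\lambda$.
Therefore
\[
\mu\{Y>(C_2+1)\lambda\}\le\frac C\lambda\int_{\{X>\lambda\}}X\dd\mu .
\]
Multiplying by $\lambda^{p-1}$ and integrating over $\lambda>\lambda_0$ proves
\eqref{Lp}.

\textbf{Step 3: The lower bound for $z$.}
If $z(x_0)\ge T$, there is nothing to prove. Otherwise $\psi(x_0)\ge1/2$,
because \eqref{far} and the maximum principle give $2T(1-\psi)\le z$. Since
$W$ is subharmonic, Young's inequality yields
\[
L(W\psi)\le|\nabla W|\,\frac{X+2Y}{d}
\le d^\beta|\nabla W|^q+Cd^{-\gamma-2}(X^p+Y^p).
\]
Also $W\psi\le z$ on $\partial D$. By \eqref{rep}, \eqref{cost} and
\eqref{Lp}, we get $W(x_0)\le Cz(x_0)$.
\end{proof}

\subsection{The Pointwise Gradient Bound}

We now assume \eqref{SW}, so that $q<N/(N-1)\le2$. Put
\[
m=\frac{q-1}{2-q},\qquad n=\frac{\beta}{2-q},\qquad r(Z,x)=Z^{-m}d(x)^{-n}.
\]
Condition \eqref{SW} is equivalent to $(N-2)(m+n)<1$. The length $r$ satisfies
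\begin{equation}\label{scale}
d^\beta Z^{q-1}r^{2-q}=1,\qquad r(\rho(x),x)=d(x).
\end{equation}

\begin{lemma}[Regularity at scale $r$]\label{lem:reg}
Let $d(x)\le d_0$, $Z\ge c\rho(x)$ and $0<\phi\le\min\{d(x)/2,r(Z,x)\}$.
Suppose that $v\le v(x)+Z$ in $\overline B_\phi(x)$. Then
$|\nabla v(x)|\le CZ/\phi$. If $v(y)=v(x)+Z$ for some
$y\in\overline B_\phi(x)$, then $y=x+\phi e$ with $|e|=1$, and
$\nabla v(y)=ge$ with $g\ge c'Z/\phi$, where $c'>0$ is a constant.
\end{lemma}

\begin{proof}
Let $w(y)=1+\bigl(v(x)-v(x+\phi y)\bigr)/Z$ on $\overline B_1$. Then $w\ge0$
and $w(0)=1$. By \eqref{IA} and \eqref{scale},
\[
0\le-\Delta w\le C(|\nabla w|^q+1).
\]
Superharmonicity gives $\int_{B_1}w\le|B_1|$, and testing with a cutoff gives
$\int_{B_{7/8}}|\Delta w|\le C$. Write $w$ in $B_{7/8}$ as a Newtonian
potential plus a harmonic function. This yields
\[
|\nabla w(y)|\le C_3t\sup_{B_t(y)}|\Delta w|+C_3t^{1-N}
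\qquad\text{for }0<t\le\tfrac34-|y| .
\]

Let $y$ maximize $(\frac34-|y|)^{N-1}|\nabla w(y)|$ over $\overline B_{3/4}$.
We may assume that the maximum is positive. Put $G=|\nabla w(y)|$ and
$t=(2C_3/G)^{1/(N-1)}$. If $2t>\frac34-|y|$, the maximum is at most $2^NC_3$.
Otherwise $|\nabla w|\le2^{N-1}G$ in $B_t(y)$, and so
\[
G\le CG^{-1/(N-1)}(G^q+1).
\]
This bounds $G$, because $q<N/(N-1)$. In both cases $|\nabla w|\le C$ in
$B_{1/2}$.

It follows that $w\ge1/2$ on a ball of fixed radius about $0$. Comparison with
a radial harmonic function gives $w(y)\ge c'(1-|y|)$ in $B_1$, which proves
the remaining assertions.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop} in case \textnormal{(b)}]
Fix $\nu>0$ such that, with $m'=m+\nu$,
\[
c_0:=1-(N-2)(m'+n)>0 .
\]
We may assume that $d_0$ was chosen with $d|\Delta d|\le c_0$ in $\{d<d_0\}$.
Let $\eta\in(0,1]$. The constants below do not depend on $\eta$. On
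$\overline D$ define
\[
Z=z+\eta T,\qquad \phi_t=t\,(\eta T/Z)^\nu\,r(Z,x)=t\,(\eta T)^\nu Z^{-m'}d^{-n}.
\]
By \eqref{low} and \eqref{scale}, $\phi_t\le tr\le Ctd$. For a small constant
$t_0$ and $t\le t_0$, we therefore have $\phi_t\le r$ and
$(1+n)\phi_t\le d/2$. We claim that, for $t_0$ small enough,
\begin{equation}\label{slide}
\max_{\overline B_{\phi_t(x)}(x)}v<v(x)+Z(x)
\qquad\text{for all }x\in\overline D,\ 0\le t\le t_0 .
\end{equation}

\textbf{Step 1: The boundary of $D$.}
On $\{d=d_0\}$ we have $Z\ge1$, and $\nabla v$ is bounded on
$\{d\ge d_0/2\}$. So \eqref{slide} holds there if $t_0$ is small.

Let $d(x)=\delta'$ and $|y-x|\le\delta'/2$. Apply Lemma~\ref{lem:reg} at $y$,
with height $\widetilde Z=C\Lambda^{\sigma/(q-1)}\rho(y)$ and radius
$r(\widetilde Z,y)/2$. Its hypotheses hold by Lemma~\ref{lem:bar}(i). We
obtain $|\nabla v(y)|\le C\Lambda^{k}\rho(x)/d(x)$, where
$k=\sigma(1+m)/(q-1)$. By \eqref{low} and \eqref{far},
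\[
\phi_t(x)\,|\nabla v(y)|\le C\Lambda^{k+\nu(\sigma/(q-1)-K\gamma)}Z(x).
\]
Fix $K$ so large that the exponent is negative. Then \eqref{slide} holds on
$\{d=\delta'\}$ for small $\delta$.

\textbf{Step 2: The first contact.}
Inequality \eqref{slide} holds for $t=0$. Suppose that it fails for a first
value $t\le t_0$, and write $\phi=\phi_t$. The non-strict inequality then
holds on $\overline D$, with equality at some $x_0\in D$.
Lemma~\ref{lem:reg} provides $e$ and $g$ with $G:=g\phi/Z\ge c$ at $x_0$.

Put $Q=m'|\nabla z|^2/Z^2+n/d^2$. Direct computation and the Cauchy--Schwarz
inequality give
\[
\Delta\log\phi=-m'\frac{\Delta z}{Z}+Q-n\frac{\Delta d}{d},\qquad
|\nabla\log\phi|^2\le(m'+n)Q .
\]
We apply Lemma~\ref{lem:caf} with $\Psi=v+Z$. By the choice of $c_0$ and
$d_0$, at $x_0$ we have
\begin{gather}
\nabla v+\nabla z=g\,(e+\nabla\phi),\label{first}\\
\Delta v\ge(1+m'G)(-\Delta z)+c_0m'G\,|\nabla z|^2/Z .\label{second}
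\end{gather}

\textbf{Step 3: Contact is impossible.}
If $|\nabla z|\le|\nabla v|$ at $x_0$, then \eqref{IC} gives
$-\Delta z>\Delta v\ge0$. This contradicts \eqref{second}.

Suppose that $|\nabla z|>|\nabla v|$. Since
$g|\nabla\phi|\le m'G|\nabla z|+g/2$, identity \eqref{first} gives
$g/2\le(2+m'G)|\nabla z|$. As $G\ge c$, this implies $|\nabla z|\ge cZ/\phi$.
By \eqref{scale},
\[
d^\beta|\nabla z|^q\le Cd^\beta(\phi/Z)^{2-q}|\nabla z|^2
\le Ct_0^{2-q}|\nabla z|^2/Z .
\]
Insert \eqref{IB} into \eqref{second} and use $\Delta v\ge0$. The result is
\[
c_0m'G\le Ct_0^{2-q}(1+m'G).
\]
Since $G\ge c$, this is false for a small constant $t_0$. Thus \eqref{slide}
holds.

Lemma~\ref{lem:reg} now gives $|\nabla v|\le CZ/\phi_{t_0}$ in $D$. Since
$(1+m)(2-q)=1$, we conclude that
\begin{equation}\label{grad}
|\nabla v|^{2-q}\le Cd^\beta\,\eta T\qquad\text{in }D\cap\{z\le\eta T\}.
\end{equation}

\textbf{Step 4: The lower bound for $z$.}
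Let $F(s)=\eta Ts/(T+s)$. By \eqref{far} and Lemma~\ref{lem:ineq},
$z\ge F(v)$ on $\partial D$. At a negative minimum of $z-F(v)$ we would have
$z<\eta T$ and $|\nabla z|=F'(v)|\nabla v|\le|\nabla v|$. Since $\Delta v\ge0$,
\eqref{grad} would give
\[
-\Delta z\le-F''(v)|\nabla v|^2\le\frac{2\eta}{T}|\nabla v|^2
\le C\eta^2d^\beta|\nabla v|^q .
\]
This contradicts \eqref{IC} if $\eta=c\kappa^{1/2}$ with $c$ small. So
$z\ge F(v)$ in $D$. Finally, $F(v)\ge\eta v/2$ on $\{d\ge\delta\}$.
\end{proof}

\subsection{Iteration}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Existence was shown in Lemma~\ref{lem:bar}. We prove that $U=u$.

\textbf{Step 1: The gain at one scale.}
In the situation of Proposition~\ref{prop} we have $\theta U\le u+M\le Cv$ on
$\{d\ge\delta\}$. Hence $z_{\theta'}\ge0$ on this set, where
$\theta'=\theta(1+c\kappa^{1/\sigma})$. Put $\varsigma=(q-1)/\sigma$. By
\eqref{kappa}, $\kappa^{1/\sigma}=c_*^\varsigma\theta^{-\varsigma}/\Lambda\le1$.
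Therefore
\begin{equation}\label{gain}
(\theta')^\varsigma\ge\theta^\varsigma+c/\Lambda .
\end{equation}

\textbf{Step 2: Summation of the gains.}
Take $\delta_1$ small, and set $\Lambda_j=\ell(\delta_j)$ and
$\delta_{j+1}=\delta_j\Lambda_j^{-K}$. Then
$\Lambda_{j+1}=\Lambda_j+K\log\Lambda_j$, so
\[
\sum_j\frac1{\Lambda_j}\ge\int_{\Lambda_1}^\infty\frac{\dd t}{Kt\log t}=\infty .
\]
Let $\vartheta_j$ be the largest $\theta\le\theta_0$ such that $z_\theta\ge0$
on $\{d\ge\delta_j\}$. This sequence is nonincreasing, and
$\vartheta_{j+1}\ge\theta_*(\delta_j)$ by Lemma~\ref{lem:ineq}. If
$\vartheta_J<\theta_0$ for some $J$, then \eqref{gain} gives
$\vartheta_j^\varsigma\ge\vartheta_{j+1}^\varsigma+c/\Lambda_j$ for all
$j\ge J$. This contradicts the divergence of the series. Hence
$\vartheta_j=\theta_0$ for all $j$, and
\[
\theta_0U\le u+M\qquad\text{in }\Omega .
\]

\textbf{Step 3: Convexity.}
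We finish with the device of Marcus and V\'eron \cite{MV}. Let
$w=u-\frac12\theta_0(U-u)$. Then $u$ is a convex combination of $w$ and $U$.
Since $P\mapsto h(|P|)$ is convex, $\mathcal Lw\ge0$. Also $w\ge(u-M)/2$, so
$w$ is a large supersolution. Lemma~\ref{lem:bar}(iii) gives $w\ge u$, that
is, $U\le u$.
\end{proof}

\section{Multiplicity beyond the Threshold}\label{sec:mult}

The notation of Section~\ref{sec:uniq} is no longer in force.

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Since $\sigma>2$, we can fix $j_-,j_+$ and then $i,k$ with
\begin{equation}\label{exps}
\frac1{q-1}<j_-<j_+<\frac{\sigma-1}{q-1},\qquad
\max\{(2-q)j_-,\ j_--2\}<i<k<j_--1 .
\end{equation}

\textbf{Step 1: Coordinates near an edge.}
Let $\Gamma$ be a small geodesic sphere in $\partial\Omega$, which is a pair
of points if $N=2$. Let $s$ be the signed distance to $\Gamma$ within
$\partial\Omega$, extended to be constant along normals. Near $\Gamma$ write
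\[
s=r\sin\omega,\qquad d=r\cos\omega,\qquad |\omega|<\pi/2,\qquad \tau=\ell(r).
\]
We work in $\{r\le r_0\}$ with $r_0$ small, and $o(\cdot)$ refers to $r\to0$,
uniformly in the other variables. We have $\nabla s\cdot\nabla d=0$ and
$|\nabla s|^2=1+O(d)$, while $\Delta s$ and $\Delta d$ are bounded. Hence, for
$P=P(\tau,\omega)$,
\begin{equation}\label{lap}
\Delta(r^{-\gamma}P)=r^{-\gamma-2}\Bigl[(\partial_\tau+\gamma)^2P
+\partial_\omega^2P+O\bigl(r(|P|+|DP|+|D^2P|)\bigr)\Bigr].
\end{equation}

\textbf{Step 2: Two almost harmonic functions.}
Since $\gamma>1$, there is $\omega_1$ with
$\pi/(2\gamma)<\omega_1<\min\{\pi/2,\pi/\gamma\}$. Let $\chi$ be smooth on
$[-\pi/2,\pi/2]$, equal to $\cos\gamma\omega$ for $|\omega|\le\omega_1$, and
negative elsewhere. For a small $\eps>0$ define
\[
w_\pm=r^{-\gamma}\tau^{j_\pm}P_\pm,\qquad
P_\pm=\chi(\omega)+\frac{\pm\eps-j_\pm\,\omega\sin\gamma\omega}{\tau}.
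\]
We have $(\partial_\omega^2+\gamma^2)(\omega\sin\gamma\omega)
=2\gamma\cos\gamma\omega$. So \eqref{lap} gives
\begin{equation}\label{wpm}
\Delta w_\pm=r^{-\gamma-2}\tau^{j_\pm-1}\bigl(\pm\gamma^2\eps+o(1)\bigr)
\qquad\text{for }|\omega|\le\omega_1 .
\end{equation}

For small $r_0$, we have $P_\pm\le-c$ when $|\omega|\ge\omega_1$, and $P_->0$
when $|\omega|\le\pi/(4\gamma)$. In the remaining range,
\[
\tau(P_--P_+)=(j_+-j_-)\,\omega\sin\gamma\omega-2\eps>0
\]
if $\eps$ is small. Thus, within $\{r\le r_0\}$,
\begin{equation}\label{nest}
\{w_+\ge0\}\subset\{w_->0\},\qquad \{w_-\ge0\}\subset\{|\omega|<\omega_1\}.
\end{equation}
Note that $d\asymp r$ where $|\omega|\le\omega_1$.

\textbf{Step 3: The weight.}
By \eqref{nest}, the sets
\[
\mathcal E=\{r\le r_0/4,\ w_+\ge0\},\qquad
\mathcal C=\Omega\setminus\{r<r_0/2,\ w_->0\}
\]
are disjoint. Both are relatively closed in $\Omega$. Choose
$\zeta\in C^\infty(\Omega;[0,1])$ equal to $1$ on $\mathcal E$ and to $0$ on
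$\mathcal C$, and set
\[
b=d^\beta\bigl(1-\zeta+\zeta\,\ell(d)^{-\sigma}\bigr).
\]
This weight has the required bounds. The smallness conditions on $r_0$ below
do not depend on $\zeta$.

\textbf{Step 4: A slowly growing supersolution.}
Let $\Sigma(t)=t$ for $t\ge0$ and $\Sigma(t)=\operatorname{arsinh}t$ for
$t\le0$. Then $\Sigma\in C^2(\mathbb R)$, and for $t\le0$,
\[
0<\Sigma'\le1,\qquad |t|\Sigma'\le1,\qquad 0\le\Sigma''\le(\Sigma')^2 .
\]
Define
\[
H=r^{-\gamma}\tau^i,\qquad t=w_-/H,\qquad S=H\,\Sigma(t),\qquad
V=d^{-\gamma}\ell(d)^k,\qquad \overline u=S+V .
\]
We claim that, for small $r_0$,
\begin{equation}\label{super}
\overline u\ge V/2,\qquad -\Delta\overline u+l_1b\,|\nabla\overline u|^q\ge1
\qquad\text{in }\{r\le r_0\}.
\end{equation}

Where $w_-\ge0$ we have $S=w_-$ and $\Delta V=O(r^{-\gamma-2}\tau^k)$. Since
$k<j_--1$, \eqref{wpm} gives $\Delta\overline u\le-1$, and \eqref{super}
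holds.

Now let $w_-<0$, so that $b=d^\beta$. The quantities $\Sigma$ and
$J=\Sigma-t\Sigma'$ are $O(\log\tau)$. Moreover $H\log\tau=o(V)$, because
$V\ge r^{-\gamma}\tau^k$. This gives $\overline u\ge V/2$. Put
$A=\Sigma'|\nabla w_-|$. Then
\begin{align}
\nabla S&=\Sigma'\nabla w_-+J\nabla H=\Sigma'\nabla w_-+o(V/r),\label{gS}\\
\Delta S&=\Sigma'\Delta w_-+J\Delta H+\frac{\Sigma''}{H}|\nabla w_--t\nabla H|^2
\le\Sigma'\Delta w_-+\frac{2A^2}{H}+o(V/r^2).\label{lS}
\end{align}
We show that
\begin{equation}\label{both}
|\nabla\overline u|\ge cV/d,\qquad
\Delta\overline u\le CV/d^2+o\bigl(d^\beta|\nabla\overline u|^q\bigr).
\end{equation}

If $|\omega|\ge\omega_1$, then $\Sigma'\le1/|t|\le C\tau^{i-j_-}$. Hence
$A\le CH/r$ and $\Sigma'|\Delta w_-|\le CH/r^2$. So $S$ contributes only
lower-order terms, and \eqref{both} follows from $|\nabla V|\ge\gamma V/d$ and
$\Delta V\le CV/d^2$.

If $|\omega|\le\omega_1$, we use
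\[
\partial_\tau w_-=(\gamma+j_-/\tau)\,w_-+O(r^{-\gamma}\tau^{j_--2}).
\]
Since $\Sigma'|w_-|\le H$ and $i>j_--2$, this gives $\partial_\tau S=o(V)$. On
the other hand $\partial_\tau V\ge\gamma V$, and the vector $\partial_\tau$
has length $O(d)$. Thus $|\nabla\overline u|\ge cV/d$, and then
$A\le C|\nabla\overline u|$ by \eqref{gS}. We also have
$A\le Cr^{-\gamma-1}\tau^{j_-}$ and $\gamma-(2-q)(\gamma+1)=\beta$. By
\eqref{exps},
\[
A^2/H\le Cr^\beta\tau^{(2-q)j_--i}A^q=o\bigl(d^\beta|\nabla\overline u|^q\bigr).
\]
Since $\Delta w_-\le0$ here, \eqref{lS} gives \eqref{both}.

Finally, $d^\beta(V/d)^q=\ell(d)^{k(q-1)}V/d^2$ with $k>0$. So \eqref{both}
shows that $d^\beta|\nabla\overline u|^q\to\infty$ and
$\Delta\overline u\le o(d^\beta|\nabla\overline u|^q)$. This proves
\eqref{super}.

\textbf{Step 5: An upper bound for the minimal solution.}
Let $u$ and $u_\delta$ be as in Lemma~\ref{lem:bar}. We first check that
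$u\le C\rho$ on $\{r=r_0\}$. Let $x$ be a point of this set with $d(x)$ small.
Let $B_R(x_1)\subset\Omega$ be tangent to $\partial\Omega$ at the boundary
point nearest to $x$, with $R$ fixed and so small that $b=d^\beta$ in this
ball. For $3R/4<R'<R$ and a large fixed $C$, the function
\[
y\mapsto C\,(R'-|y-x_1|)^{-\gamma}+\max_{\{d\ge R/2\}}u
\]
is a supersolution in $\{R/2<|y-x_1|<R'\}$, because $d(y)\ge R'-|y-x_1|$. It
therefore dominates $u$ there. Letting $R'\to R$ gives the bound at $x$.

By \eqref{super}, $M\overline u$ is a supersolution for large $M$. After
enlarging $M$, it dominates $u_\delta$ on the boundary of
$\Omega_\delta\cap\{r<r_0\}$ for all small $\delta$. Hence
$u\le M\overline u$ in $\{r<r_0\}$, and in particular
\begin{equation}\label{slow}
u\le Cd^{-\gamma}\ell(d)^{j_-}\qquad\text{on }\{\omega=0,\ r<r_0\}.
\end{equation}

\textbf{Step 6: A faster solution.}
On $\mathcal E$, \eqref{wpm} gives
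\[
\mathcal Lw_+\le r^{-\gamma-2}\bigl(-c\,\tau^{j_+-1}+C\tau^{qj_+-\sigma}
+Cr^{\alpha+2}\tau^{j_+}\bigr).
\]
By \eqref{exps}, this is negative for small $r_0$. Let
$M'=\sup_{\{r=r_0/4\}}|w_+|$. Define $\underline U=\max\{w_+-M',0\}$ in
$\{r<r_0/4\}$ and $\underline U=0$ elsewhere. This function is continuous in
$\Omega$, and it is a smooth subsolution where it is positive.

Solve the Dirichlet problem in $\Omega_\delta$ with a constant boundary value
that exceeds $u$ and $\underline U$ on $\partial\Omega_\delta$. By comparison,
the solution is at least $u\ge0$, and then also at least $\underline U$. By
Lemma~\ref{lem:bar}(i), a subsequence converges as $\delta\to0$ to a large
solution $U\ge\max\{u,\underline U\}$. On $\{\omega=0\}$ we get
$U\ge cd^{-\gamma}\ell(d)^{j_+}$ for small $d$. By \eqref{slow},
$U/u\to\infty$ along this set.

\textbf{Step 7: A continuum of solutions.}
Fix $x_0$ with $u(x_0)<U(x_0)$, and let $\lambda$ lie between these two
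values. For $0\le\theta\le1$, the solution in $\Omega_\delta$ with boundary
data $(1-\theta)u+\theta U$ lies between $u$ and $U$. By comparison it depends
continuously on $\theta$, so for some $\theta$ it equals $\lambda$ at $x_0$. A
subsequential limit as $\delta\to0$ is a large solution with value $\lambda$
at $x_0$.
\end{proof}

\section{Conclusion}\label{sec:concl}

Uniqueness for \eqref{E} requires neither an exact blow-up rate nor barriers
of the same order. On the other hand, when $\gamma>1$ the exponents
$\alpha,\beta,q$ do not decide it, since the weight in Theorem~\ref{thm:2}
satisfies $\log b/\log d\to\beta$. In the cases of Corollary~\ref{cor}, the
largest power of $|\log d|$ by which $b/d^\beta$ may oscillate is the square.

Two questions remain open.
\begin{enumerate}
\item \textbf{Slow blow-up.} Theorem~\ref{thm:1} holds for $0<\gamma\le1$, but
a wedge of opening $\pi/\gamma$ no longer fits strictly inside a half-space.
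We do not prove sharpness in this range.
\item \textbf{Higher dimensions.} Suppose that $N\ge3$, $q<2$, $\gamma>1$, and
\eqref{SW} fails. Our results place the critical value of $\sigma$ in $[q,2]$
without determining it.
\end{enumerate}

\end{document}
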